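\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf A Ballot Theorem for Sequential U-statistics and\\ Change-Point Inference without Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many change-point tests for high-dimensional means compute the two-sample U-statistic of Chen and Qin (2010) at every split of the sample, and divide it by a scale estimate or a self-normalizer. This article asks how likely the raw statistic is to be positive at every split in a window when there is no change. Up to constants, the answer is the correlation between its values at the two ends of the window, an explicit number that involves neither the dimension nor the covariance matrix. In particular, under an eighth moment condition, all splits are positive with probability of exact order $n^{-2}$. This is a quadratic counterpart of the classical ballot theorem. For a leave-one-out version of the event, the upper bound holds with constant one under exchangeability alone. We also show that, among all covariance spectra, the Gaussian high-dimensional regime is least favorable for long windows. These results yield a test that reads only signs and has closed-form $p$-values. Its asymptotic level is controlled in every dimension and under arbitrary cross-sectional dependence, with $2+\varepsilon$ moments, for independent data and for linear processes. It detects changes of the same order as the self-normalized test of Wang, Zhu, Volgushev and Shao (2022).
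\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be observations in $\R^p$ with means $\mu_1,\dots,\mu_n$, and consider the problem
\[
\cH_0:\ \mu_1=\dots=\mu_n\qquad\text{versus}\qquad \cH_1:\ t\mapsto\mu_t\text{ is a nonconstant step function}.
\]
For large $p$ and dense changes, a standard building block is the statistic $G_n(k)$ of Chen and Qin (2010), which compares the first $k$ observations with the remaining ones. Under $\cH_0$ its scale is proportional to the Frobenius norm of the covariance matrix $\Sigma$, and the shape of its distribution depends on the whole spectrum of $\Sigma$. Both are unknown.

Wang, Zhu, Volgushev and Shao (2022), henceforth WZVS, removed the scale by self-normalization in the manner of Shao and Zhang (2010). They removed the shape by assuming that no eigenvalue dominates, that is, $\|\Sigma\|_{op}=o(\|\Sigma\|_F)$. This assumption matters. Under compound symmetry their simulations give sizes of 9--14\% at the nominal 5\% level, and 33--45\% for their multiple change-point test. The recent procedure of Wang, Zhou, Liu and Feng (2026) estimates the scale and again excludes dominating eigenvalues. Biau, Bleakley and Mason (2016) allow a general but fixed spectrum, which has to be estimated. Gao, Wang and Shao (2023), building on Kim and Ramdas (2024), split the sample and then self-normalize, and obtain one pivotal limit in three classes of models, including factor models. For independent data, Chatterjee and Ramdas (2025) and Li, Cai and Hu (2026) modify a degenerate U-statistic so that it becomes asymptotically Gaussian after studentization. In all of this work the magnitude of a statistic is compared with a yardstick computed from the data.

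The statistic $G_n(k)$ also has a yardstick that requires no computation, namely zero. It is centered under $\cH_0$, whereas a single change in the interior of the sample makes its mean positive at every $k$. This leads to the following question.
\begin{quote}
\emph{If there is no change, how likely is it that $G_n(k)>0$ for all $k$ in a window $[k_1,k_2]$, and how does this depend on $p$ and $\Sigma$?}
\end{quote}
The linear version is classical. For i.i.d.\ real data with a continuous law, the mean before the split exceeds the mean after it at every split with probability exactly $1/n$ [Sparre Andersen (1953)]. We have not found the quadratic version in the literature.

We show that the probability is comparable to
\begin{equation}\label{eq:rho}
\rho_n(k_1,k_2)=\left\{\frac{k_1(k_1-1)\,(n-k_2)(n-k_2-1)}{k_2(k_2-1)\,(n-k_1)(n-k_1-1)}\right\}^{1/2},
\end{equation}
which is the correlation of $G_n(k_1)$ and $G_n(k_2)$. The comparison is uniform in $n$, $p$, $\Sigma$ and the window (Theorem~\ref{th:ballot}). If positivity is required to survive the transfer of any one observation across the split, then $\rho_n$ itself is an upper bound for all exchangeable data (Theorem~\ref{th:firm}). In the limit the probability is at most $\rho/2$ for every spectrum, and for long windows the worst case over all spectra is $(1+o(1))\rho/\pi$ (Theorem~\ref{th:limit}). Hence a change-point test needs no normalizer, no sample splitting and no condition on the spectrum. The price is that its size is bounded, rather than exact, when some eigenvalue dominates.

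The closest probabilistic work concerns persistence; see Aurzada and Simon (2015) for a survey. For $p=1$, positivity of a degenerate U-statistic roughly means that a random walk stays outside a square-root boundary. Such boundaries were studied by Breiman (1967), Uchiyama (1980), and Denisov, Sakhanenko, Terveer and Wachtel (2025), and the last two papers identify the exponent for that one-dimensional problem. Like Denisov and Wachtel (2015) on cones, these works rest on a positive harmonic function and treat a fixed law in a fixed dimension. Our proofs use the fact that $G_n$, suitably rescaled, is a martingale in both directions of time. Schur's test turns the two martingales into bounds that do not see the dimension. In continuous time, this is the familiar principle that an eigenfunction is the ground state of its own nodal domain.

Section~\ref{sec:test} defines the tests and Section~\ref{sec:theory} gives the theory for independent data. Section~\ref{sec:ts} treats time series, Section~\ref{sec:num} compares powers, and Section~\ref{sec:end} concludes. All proofs are in the supplement that follows the references.

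We use the following notation. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. For a random variable $W$, $\|W\|_q=(\E|W|^q)^{1/q}$. We write $(k)_2=k(k-1)$ and $x^\pm=\max(\pm x,0)$. The variable $N$ is standard normal, with distribution function $\Phi$. Positive constants $c,C$ may change from line to line.

\section{Test statistics for independent data}\label{sec:test}

\subsection{Single change-point}

For $A\subset\{1,\dots,n\}$ let
\[
D(A)=\sum_{i\ne i'\in A}\ \sum_{j\ne j'\notin A}(Y_i-Y_j)^T(Y_{i'}-Y_{j'}).
\]
With $A_k=\{1,\dots,k\}$, the Chen--Qin statistic is $G_n(k)=D(A_k)/\{(k)_2(n-k)_2\}$ for $2\le k\le n-2$, and $D(A_k)$ is the quantity $D(k;1,n)$ of WZVS. Define
\[
E_n(k_1,k_2)=\{G_n(k)>0\text{ for all }k_1\le k\le k_2\}.
\]

\textbf{Step 1: Choose a window.} For $0<r_1<r_2<1$ put
\begin{equation}\label{eq:rholim}
\rho=\frac{r_1(1-r_2)}{r_2(1-r_1)}=\lim_{n\to\infty}\rho_n(\lfloor nr_1\rfloor,\lfloor nr_2\rfloor).
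\end{equation}
The level $\alpha<1/2$ determines $\rho$. The choice $\rho=2\alpha$ is valid for every spectrum, and $\rho=\sin(\pi\alpha)$ is exact when no eigenvalue dominates. The symmetric window has $r_1=1-r_2=\sqrt\rho/(1+\sqrt\rho)$. For $\alpha=0.05$ the two choices give $[0.240,0.760]$ and $[0.283,0.717]$.

\textbf{Step 2: Read the signs.} The \emph{ballot test} rejects $\cH_0$ on the event $E_n(\lfloor nr_1\rfloor,\lfloor nr_2\rfloor)$.

If $\hat\rho$ is the value of \eqref{eq:rholim} for the widest symmetric window on which $G_n>0$, the corresponding $p$-values are $\hat\rho/2$ and $\pi^{-1}\arcsin\hat\rho$. They are set to one if there is no such window. Cumulative sums of $Y_t$ and $\|Y_t\|^2$ give all the $G_n(k)$ in $O(np)$ operations, compared with $O(n^2p)$ for the self-normalized statistic.

\subsection{Finite samples and multiple change-points}

Call the split $k$ \emph{firmly positive} if
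\[
D(A_k)>0\quad\text{and}\quad D(A_k\triangle\{i\})\ge0\ \text{ for all }i=1,\dots,n.
\]
Thus no single observation can make the statistic negative by changing sides. Let $E_n^*(k_1,k_2)$ be the event that every $k\in[k_1,k_2]$ is firmly positive.

Changes in opposite directions may cancel at some splits, so we also consider subsamples. Enumerate the pairs of rationals $0\le u_j<v_j\le1$ and fix $\alpha_j>0$ with $\sum_j\alpha_j=\alpha$. In the subsample $\{Y_t:nu_j<t\le nv_j\}$, take the narrowest symmetric window for which \eqref{eq:rho}, computed with the subsample size, is at most $\alpha_j$. For given $n$, such a window exists for only finitely many $j$. The \emph{multiple ballot test} rejects if one of these windows consists of firmly positive splits of its subsample.

\section{Theoretical properties}\label{sec:theory}

The dimension and the law of the data may depend on $n$ in any way.

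\begin{assumption}[of order $q$]\label{ass:iid}
We have $Y_t=\mu_t+X_t$, where the $X_t$ are i.i.d.\ and centered with covariance matrix $\Sigma\ne0$. For a constant $K$ that does not depend on $n$,
\[
\|X_1^TX_2\|_q\le K\|\Sigma\|_F .
\]
\end{assumption}

\begin{remark}[Discussion of the assumption]
Since $\|X_1^TX_2\|_2=\|\Sigma\|_F$, this is a bound on a moment ratio. It places no restriction on the spectrum. By Burkholder's inequality, it holds if $X_t$ is a linear image of a vector with independent standardized coordinates and bounded $q$th moments. The cumulant condition A.2 of WZVS implies it for $q=6$. Our limit theorems need only some $q>2$, so they also cover the $t(3)$ errors simulated by WZVS. Only Theorem~\ref{th:ballot} needs $q=8$.
\end{remark}

\subsection{Two ballot theorems}

\begin{theorem}\label{th:firm}
If $Y_1,\dots,Y_n$ are exchangeable, then for all $2\le k_1\le k_2\le n-2$,
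\[
P\{E^*_n(k_1,k_2)\}\le\rho_n(k_1,k_2).
\]
In particular, the multiple ballot test has level $\alpha$ for all $n$ and $p$.
\end{theorem}

Firmness cannot simply be dropped. Let the $Y_t$ be i.i.d.\ Bernoulli with mean $1/n$. With probability tending to $1/(8e)$ the sample has exactly two ones, both in its first half. Then $G_n(k)=2/(k)_2>0$ on $[n/2,n-2]$, a window with $\rho_n\asymp1/n$. Our main result shows that a moment bound can replace firmness, and that $\rho_n$ is then the exact order.

\begin{theorem}\label{th:ballot}
Let $\cH_0$ and Assumption~\ref{ass:iid} hold with $q=8$. There are $c,C>0$, depending only on $K$, with the following property. For all $n$, $p$ and $2\le k_1<k_2\le n-2$ with $\rho_n(k_1,k_2)\le1/2$,
\[
c\,\rho_n(k_1,k_2)\le P\{E_n(k_1,k_2)\}\le\big(1+Cm_0^{-1/100}\big)\rho_n(k_1,k_2),\qquad m_0=\min(k_1,n-k_2).
\]
In particular, for $n\ge5$,
\[
c\,n^{-2}\le P\{G_n(k)>0\text{ for all }2\le k\le n-2\}\le Cn^{-2}.
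\]
\end{theorem}

For $p=1$, $G_n(k)>0$ says that Welch's two-sample $t$-statistic exceeds one in absolute value. This happens at every split with probability of order $n^{-2}$, and the same order holds when $p$ is far larger than $n$, with or without factors. The proofs of both theorems use only inner products. They apply unchanged in a separable Hilbert space, and hence to kernel two-sample statistics.

\subsection{The size of the ballot test}

Let $\Lambda$ be the set of sequences $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\sum_{j\ge1}\lambda_j^2\le1$. It is compact under coordinatewise convergence. Put $\lambda_0=(1-\sum_{j\ge1}\lambda_j^2)^{1/2}$, and let $\lambda(\Sigma)\in\Lambda$ list the eigenvalues of $\Sigma/\|\Sigma\|_F$. The regime of WZVS is $\lambda(\Sigma)\to0$.

Let $U_0,U_1,\dots$ be independent stationary Ornstein--Uhlenbeck processes with unit variance. The correlation function is $e^{-|s|}$ for $U_0$ and $e^{-|s|/2}$ for the others. Define
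\[
F_\lambda(s)=\lambda_0U_0(s)+\sum_{j\ge1}\lambda_j\frac{U_j(s)^2-1}{\sqrt2},\qquad
\Pi_\lambda(\rho)=P\{F_\lambda(s)>0\text{ for }0\le s\le\log(1/\rho)\}.
\]

\begin{theorem}\label{th:size}
Let $\cH_0$ and Assumption~\ref{ass:iid} hold with some $q>2$. For fixed $r_1<r_2$, the ballot test rejects with probability $\Pi_{\lambda(\Sigma)}(\rho)+o(1)$ as $n\to\infty$.
\end{theorem}

\begin{theorem}\label{th:limit}
For all $\lambda\in\Lambda$ and $0<\rho<1$ the following hold.
\begin{enumerate}
\item $\rho/20\le\Pi_\lambda(\rho)\le\rho/2$, and $\Pi_0(\rho)=\pi^{-1}\arcsin\rho$.
\item As $\rho\downarrow0$, the ratio $\Pi_\lambda(\rho)/\rho$ decreases to
\[
\frac{\{\E F_\lambda(0)^+\}^2}{\E\{F_\lambda(0)^+\}^2}\le\frac1\pi .
\]
\item As $\rho\downarrow0$, $\sup_{\lambda\in\Lambda}\Pi_\lambda(\rho)/\Pi_0(\rho)\to1$.
\end{enumerate}
\end{theorem}

With $\rho=2\alpha$, the limiting size therefore lies in $[\alpha/10,\alpha]$ along every sequence of covariance matrices. With $\rho=\sin(\pi\alpha)$, it equals $\alpha$ in the regime of WZVS and never exceeds $\sin(\pi\alpha)/2$, which is below $7.9\%$ for $\alpha=5\%$. By part 3, the worst-case size of this second calibration is $(1+o(1))\alpha$ as $\alpha\to0$.

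\subsection{Power}

Fix $0<b_1<\dots<b_\nu<1$, and let the jumps $\delta_i$ in
\begin{equation}\label{eq:alt}
\mu_t=\mu+\sum_{i=1}^\nu\delta_i\1\{t>nb_i\}
\end{equation}
depend on $n$. Put $\bar\delta=\max_i\|\delta_i\|$ and $\Delta_n(r)=\sum_i(r\wedge b_i-rb_i)\delta_i$. We say that the jumps \emph{do not cancel} if their convex hull is at distance at least $c\bar\delta$ from the origin, for a fixed $c>0$. This holds for a single change, and whenever $\delta_i^T\delta_j\ge0$ for all $i,j$ and the jumps have comparable norms.

\begin{theorem}\label{th:power}
Let Assumption~\ref{ass:iid} hold with some $q>2$, let \eqref{eq:alt} hold, and fix $r_1<r_2$.
\begin{enumerate}
\item If $n\bar\delta^2/\|\Sigma\|_F\to\infty$ and the jumps do not cancel, the power of the ballot test tends to one.
\item If $n\bar\delta^2/\|\Sigma\|_F\to\infty$, the power of the multiple ballot test tends to one.
\item If $\|\Sigma\|_{op}=o(\|\Sigma\|_F)$ and $n\bar\delta^2=O(\|\Sigma\|_F)$, the power of the ballot test is
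\[
P\left\{F_0\Big(\log\frac r{1-r}\Big)+\frac{n\|\Delta_n(r)\|^2}{\sqrt2\,r(1-r)\|\Sigma\|_F}>0\text{ for }r_1\le r\le r_2\right\}+o(1).
\]
For a symmetric window and one change at $1/2$ with $n\|\delta_1\|^2/(4\sqrt2\|\Sigma\|_F)\to\theta$, the limit is
\begin{equation}\label{eq:power}
\E\Big[\Big\{2\Phi\Big(\sqrt{\rho/(1-\rho)}\,(N+\theta)^+\Big)-1\Big\}^2\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with WZVS]
The signal condition in parts 1 and 2 is the one in WZVS. It agrees with the Gaussian minimax rate of Liu, Gao and Samworth (2021) up to the iterated logarithm that arises when the change may lie near an end of the sample. Part 2 needs neither the spectral condition of WZVS nor their prespecified minimal spacing, and the changes in part 1 need not lie in the window. The drift in part 3 is nonnegative, so the local power is at least the size for every configuration of changes. In contrast, additional changes inflate a self-normalizer, and WZVS report powers near zero for their single change-point test under two or three changes.
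\end{remark}

\section{Test statistics for time series}\label{sec:ts}

Serial dependence biases $D(A_k)$. We use the remedy of WZVS, the trimmed statistic
\[
D_k^\tau=\sum_{\substack{i,i'\le k\\|i-i'|>\tau}}\ \sum_{\substack{j,j'>k+\tau\\|j-j'|>\tau}}(Y_i-Y_j)^T(Y_{i'}-Y_{j'}).
\]
The trimmed ballot test rejects if $D_k^\tau>0$ for all $\lfloor nr_1\rfloor\le k\le\lfloor nr_2\rfloor$.

Let $Y_t=\mu_t+X_t$ with $X_t=\sum_{u\ge0}c_u\epsilon_{t-u}$. The $\epsilon_t$ are i.i.d., centered and square integrable, and the matrices $c_u$ are absolutely summable for each $n$. Put $\xi_{u,t}=c_u\epsilon_t$. The long run variance $\Gamma$ is the covariance matrix of $\sum_u\xi_{u,1}$, and we assume $\Gamma\neq0$.

\begin{assumption}\label{ass:ts}
\leavevmode
\begin{enumerate}
\item[B.1] For some $q>2$ and a summable sequence $(w_u)$, neither depending on $n$, we have $\|\xi_{u,1}^T\xi_{v,2}\|_q\le w_uw_v\|\Gamma\|_F$ for all $u,v$.
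\item[B.2] $\tau=o(n)$ and $\sum_{|u-v|>\tau}\E|\xi_{u,1}^T\xi_{v,1}|=o(\|\Gamma\|_F)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Suppose that $\epsilon_t$ has independent standardized coordinates with bounded $q$th moments. Then B.1 follows from $\|c_uc_u^T\|_F\le w_u^2\|\Gamma\|_F$, after multiplying $w_u$ by a constant. This allows factors and polynomial decay. In general, B.1 gives $\E\|\xi_{u,1}\|^2\le\sqrt p\,w_u^2\|\Gamma\|_F$, so the second part of B.2 holds if $\sqrt p\sum_{u>\tau}w_u\to0$. Unlike WZVS, we let $\tau/n$ tend to zero.
\end{remark}

\begin{theorem}\label{th:ts}
Let Assumption~\ref{ass:ts} hold and fix $r_1<r_2$. Under $\cH_0$, the trimmed ballot test rejects with probability $\Pi_{\lambda(\Gamma)}(\rho)+o(1)$. Under \eqref{eq:alt}, its power tends to one if $n\bar\delta^2/\|\Gamma\|_F\to\infty$ and the jumps do not cancel.
\end{theorem}

The windows and $p$-values of Section~\ref{sec:test} thus remain valid, and no function of $\Gamma$ is estimated.

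\section{Numerical illustration}\label{sec:num}

The table evaluates \eqref{eq:power} by quadrature for $\rho=\sin(0.05\pi)$. The design is that of WZVS with Gaussian errors, $\Sigma=I_p$, and a shift of $0.1$ in every coordinate at the midpoint. The last row is taken from their simulations. We have not run simulations of our own, so limiting values are being compared with finite-sample ones.

\begin{center}
\begin{tabular}{lcccc}
\hline
$(n,p)$&$(100,100)$&$(100,200)$&$(200,100)$&$(200,200)$\\
\hline
$\theta$&1.77&2.50&3.54&5.00\\
Ballot test, limiting power&0.33&0.50&0.72&0.91\\
Self-normalized test, simulated power&0.345&0.519&0.775&0.947\\
\hline
\end{tabular}
\end{center}

In this design the signs alone retain most of the power of the self-normalized statistic.

\section{Summary and Conclusion}\label{sec:end}

The null distribution of the Chen--Qin process depends on the entire spectrum of the noise, but the rate at which long positive runs become unlikely does not. This gives a quadratic ballot theorem and a change-point test that needs no normalization.

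We have proved that the Gaussian regime is least favorable as $\rho\to0$, and that it is within a factor $\pi/2$ of least favorable for every $\rho$. We do not know whether $\Pi_\lambda(\rho)\le\Pi_0(\rho)$ always holds. If it does, the exact calibration is valid for all spectra. The minimal moment order in Theorem~\ref{th:ballot} is also open. Finally, \eqref{eq:power} shows that $\theta$ must grow like $\alpha^{-1/2}$ to maintain power, so the test is best suited to conventional levels.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aurzada, F. and Simon, T. (2015). Persistence probabilities and exponents. In \emph{L\'evy Matters V}. Springer.
\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37, 51--58.
\item Biau, G., Bleakley, K. and Mason, D. M. (2016). Long signal change-point detection. \emph{Electron. J. Stat.} 10, 2097--2123.
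\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 225--234.
\item Breiman, L. (1967). First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp.} 2, Part 2, 9--16.
\item Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\item Denisov, D., Sakhanenko, A., Terveer, S. and Wachtel, V. (2025). Random walks with square-root boundaries: the case of exact boundaries. arXiv:2501.04554.
\item Denisov, D. and Wachtel, V. (2015). Random walks in cones. \emph{Ann. Probab.} 43, 992--1044.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
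\item Gao, H., Wang, R. and Shao, X. (2023). Dimension-agnostic change point detection. arXiv:2303.10808.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\item Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces 9}. Birkh\"auser.
\item Li, W., Cai, L. and Hu, Q. (2026). Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753.
\item Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
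\item Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\item Sparre Andersen, E. (1953). On the fluctuations of sums of random variables. \emph{Math. Scand.} 1, 263--285.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42, 2382--2412.
\item Uchiyama, K. (1980). Brownian first exit from and sojourn over one sided moving boundary and application. \emph{Z. Wahrsch. Verw. Gebiete} 54, 75--116.
\item Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in high-dimensional data via self-normalization. \emph{Ann. Statist.} 50, 781--806.
\item Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.
\end{list}}

\newpage
\setcounter{section}{0}
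\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bf Supplement\end{center}

Section~\ref{s:ballot} proves the two ballot theorems and Section~\ref{s:limit} studies the limit process. Section~\ref{s:asym} proves the results on size and power, treating independent data as a special linear process.

\section{Proofs of the ballot theorems}\label{s:ballot}

For $2\le k\le n-2$, let $\cS_k$ be the pair of multisets $(\{Y_1,\dots,Y_k\},\{Y_{k+1},\dots,Y_n\})$. Put
\[
\omega_k=\Big\{\frac{(k)_2}{(n-k)_2}\Big\}^{1/2},\qquad
Z_k=\frac{D(A_k)}{\{2(n-1)(n-2)(k)_2(n-k)_2\}^{1/2}},
\]
so that $\rho_n(k,l)=\omega_k/\omega_l$.

Under exchangeability, $(\cS_k)$ is a Markov chain. A forward step moves a uniformly chosen element from the right sample to the left one, and a backward step does the opposite. Conditional expectations given $\cS_k$ are finite averages, so they require no moments. For i.i.d.\ data the three sums in $G_n(k)$ are uncorrelated after centering the observations, and
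\[
\operatorname{var}G_n(k)=2\|\Sigma\|_F^2\Big\{\frac1{(k)_2}+\frac1{(n-k)_2}+\frac2{k(n-k)}\Big\}
=\frac{2(n-1)(n-2)\|\Sigma\|_F^2}{(k)_2(n-k)_2}.
\]
Hence $\|Z_k\|_2=\|\Sigma\|_F$.

\subsection{Three lemmas}

The first lemma combines the U-centering of Sz\'ekely and Rizzo (2014) with the reversed martingale property of U-statistics [Berk (1966)].

\begin{lemma}\label{lem:mart}
Under exchangeability, for $2\le k\le n-3$,
\[
\E[\omega_{k+1}Z_{k+1}\mid\cS_k]=\omega_kZ_k,\qquad \E[Z_k/\omega_k\mid\cS_{k+1}]=Z_{k+1}/\omega_{k+1}.
\]
\end{lemma}

\begin{proof}
Let $g_i=\sum_{j\ne i}Y_i^TY_j$. For $i\ne j$ define
\begin{equation}\label{eq:h}
h_{ij}=Y_i^TY_j-\frac{g_i+g_j}{n-2}+\frac{\sum_lg_l}{(n-1)(n-2)},\qquad H(A)=\sum_{i\ne j\in A}h_{ij}.
\end{equation}
Then $\sum_{j\ne i}h_{ij}=0$ for each $i$, so $H(A)=-\sum_{i\in A,j\notin A}h_{ij}=H(A^c)$. Each summand of $D(A)$ equals $h_{ii'}-h_{ij'}-h_{ji'}+h_{jj'}$. For $|A|=k$ this gives
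\[
D(A)=\{(n-k)_2+(k)_2+2(k-1)(n-k-1)\}H(A)=(n-1)(n-2)H(A).
\]
Up to a factor that depends only on $n$, $\omega_kZ_k$ is therefore the average of $h$ over pairs in the right sample, and $Z_k/\omega_k$ is its average over pairs in the left sample. Deleting a uniformly chosen element preserves the mean of such an average.
\end{proof}

In particular, for i.i.d.\ data, $\rho_n(k,l)$ is the correlation of $Z_k$ and $Z_l$.

\begin{lemma}[Schur's test]\label{lem:schur}
Let $\cS,\cS'$ be random elements and $\cE$ an event. Let $\phi=\phi(\cS)\ge0$ and $\psi=\psi(\cS')\ge0$ be positive on $\cE$. If $\E[\psi\1_\cE\mid\cS]\le x\phi$ and $\E[\phi\1_\cE\mid\cS']\le y\psi$, then
\[
\E[|fg|\1_\cE]\le\sqrt{xy}\,\|f\|_2\|g\|_2\qquad\text{for all }f=f(\cS),\ g=g(\cS').
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the square of the left side is at most $\E[f^2(\psi/\phi)\1_\cE]\,\E[g^2(\phi/\psi)\1_\cE]$. Condition on $\cS$ in the first factor and on $\cS'$ in the second.
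\end{proof}

\begin{lemma}\label{lem:mom}
Let $(\xi_t,\zeta_t)$ be i.i.d.\ pairs of centered vectors and let $q\ge2$. Then
\[
\Big\|\sum_{s\ne t}a_{st}\xi_s^T\zeta_t\Big\|_q\le C_q\|\xi_1^T\zeta_2\|_q\Big(\sum_{s\ne t}a_{st}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The inequalities of Burkholder and Minkowski give $\|\sum_j\eta_j\|_q^2\le C_q\sum_j\|\eta_j\|_q^2$ for martingale differences $\eta_j$. For the terms with $s<t$, apply this to the sum over $t$, and then to the sum over $s$ with $\zeta_t$ included in the initial $\sigma$-field. The terms with $s>t$ are symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{th:firm}}

Let $I_k$ indicate that $k$ is firmly positive. It is a function of $\cS_k$. If $I_k=1$, then all possible values of $Z_{k+1}$ are nonnegative. Hence Lemma~\ref{lem:mart} gives
\[
I_k\,\E[I_{k+1}\omega_{k+1}Z_{k+1}\mid\cS_k]\le I_k\,\E[\omega_{k+1}Z_{k+1}\mid\cS_k]=I_k\omega_kZ_k .
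\]
Write $\cE=E_n^*(k_1,k_2)$ and $\rho=\rho_n(k_1,k_2)$. Iterating with the Markov property, and then arguing in the same way backward, we obtain
\[
\E[Z_{k_2}^+\1_\cE\mid\cS_{k_1}]\le\rho Z_{k_1}^+,\qquad \E[Z_{k_1}^+\1_\cE\mid\cS_{k_2}]\le\rho Z_{k_2}^+.
\]
Lemma~\ref{lem:schur} with $f=g=1$ gives $P(\cE)\le\rho$. The level of the multiple test follows from a union bound. \qed

\subsection{Proof of Theorem~\ref{th:ballot}}

Without firmness the two martingales can jump across zero. We control these jumps on each of a sequence of blocks, with relative errors that are summable over the blocks.

We may assume that $\mu_t=0$ and $\|\Sigma\|_F=1$. Constants depend only on $K$. A linear combination $V$ of the $Z_k$ is a symmetric quadratic form without diagonal terms, so Lemma~\ref{lem:mom} gives
\begin{equation}\label{eq:hyper}
\|V\|_8\le C\|V\|_2 .
\end{equation}
We will also use
\begin{equation}\label{eq:omega}
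\omega_j\asymp\frac j{n-j},\qquad \frac{\omega_{j+1}^2}{\omega_j^2}=\frac{(j+1)(n-j)}{(j-1)(n-j-2)}\le9 .
\end{equation}

Call $J=[k,l]$ a \emph{block} if $2\le\omega_l/\omega_k\le12$. Its \emph{size} is $m=\min(k,n-l)$. It is a \emph{left} block if $k\le n-l$ and a \emph{right} block otherwise. For a left block, \eqref{eq:omega} gives
\begin{equation}\label{eq:geom}
l\le Cm,\qquad n-l\ge cn,\qquad \omega_{j+1}/\omega_j\le1+C/m\ \ (k\le j<l),\qquad l-k\ge cm .
\end{equation}
Reversing the sample exchanges left and right. It therefore suffices to prove the next two lemmas for left blocks.

\begin{lemma}\label{lem:small}
For a block $J$ of size $m$, $P(\max_{j\in J}|Z_j|\le m^{-1/100})\le Cm^{-3}$.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. On the event in question, $|H(A_j)|\le C_1m^{0.99}$ for all $j\in J$, for a constant $C_1$.

The variable $d=(X_1-X_2)^T(X_3-X_4)$ has $\|d\|_2=2$ and $\|d\|_4\le4K$. By the Paley--Zygmund inequality, $P(|d|\ge1)\ge2\kappa$ for some $\kappa=\kappa(K)>0$. Let $\hat\kappa_j$ be the U-statistic with kernel $\1\{|d|\ge1\}$ computed from $X_{j+1},\dots,X_n$. It is a function of $\cS_j$. Hoeffding's (1963) inequality for bounded U-statistics gives
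\[
P(\hat\kappa_j<\kappa)\le\exp\{-2\lfloor(n-j)/4\rfloor\kappa^2\}\le e^{-cm}.
\]

Let $\ell=\lceil m^{0.995}\rceil$ and let $j,j+2\ell\in J$. Condition on $\cS_j$ and suppose that $\hat\kappa_j\ge\kappa$. Draw $4\ell$ distinct elements $x_u^\pm,y_v^\pm$, $1\le u,v\le\ell$, uniformly from the right sample. For signs $\sigma,\sigma'$, let $H^{\sigma\sigma'}$ be the value of $H$ after all $x_u^\sigma$ and all $y_v^{\sigma'}$ are moved to the left sample. Each $H^{\sigma\sigma'}$ has the conditional law of $H(A_{j+2\ell})$. Moreover,
\begin{equation}\label{eq:second}
\sum_{\sigma,\sigma'}\sigma\sigma'H^{\sigma\sigma'}=2\sum_{u,v}d_{uv},\qquad d_{uv}=(x_u^+-x_u^-)^T(y_v^+-y_v^-).
\end{equation}

The proportion of pairs $(u,v)$ with $|d_{uv}|\ge1$ has conditional mean $\hat\kappa_j$. With conditional probability at least $\kappa/2$ it is at least $\kappa/2$, and then $\sum d_{uv}^2\ge\kappa\ell^2/2$. Swapping the two members of each pair at random shows that $\sum d_{uv}$ has the law of $\sum\varepsilon_u\varepsilon'_vd_{uv}$, with independent uniform signs $\varepsilon_u,\varepsilon'_v$. Given $(d_{uv})$, this form has second moment $\sum d_{uv}^2$ and fourth moment at most $9(\sum d_{uv}^2)^2$. By the Paley--Zygmund inequality, its square is at least $\frac12\sum d_{uv}^2$ with probability at least $1/36$.

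Thus $|\sum d_{uv}|\ge\ell\sqrt\kappa/2$ with conditional probability at least $\kappa/72$. By \eqref{eq:second},
\[
P\{|H(A_{j+2\ell})|\ge\ell\sqrt\kappa/4\mid\cS_j\}\ge\kappa/288\quad\text{on }\{\hat\kappa_j\ge\kappa\}.
\]
For large $m$ we have $\ell\sqrt\kappa/4>C_1m^{0.99}$. Apply the Markov property at $j=k,k+2\ell,\dots$. By \eqref{eq:geom}, the probability in the lemma is at most $(1-\kappa/288)^{cm^{0.005}}+Cme^{-cm}\le Cm^{-3}$.
\end{proof}

\begin{lemma}\label{lem:block}
For each block $J=[k,l]$ of size $m$ there is an event $\cB_J$, determined by $(\cS_j)_{j\in J}$, with $P(\cB_J)\le Cm^{-2.84}$ and the following property. If $\cE_J=E_n(k,l)\setminus\cB_J$, then
\[
\E[|f(\cS_k)g(\cS_l)|\1_{\cE_J}]\le(1+Cm^{-1/100})\,\rho_n(k,l)\,\|f(\cS_k)\|_2\|g(\cS_l)\|_2\quad\text{for all }f,g.
\]
\end{lemma}

\begin{proof}
Put $\beta=m^{-1/50}$ and $\rho=\rho_n(k,l)\in[1/12,1/2]$. Consider the martingale $M_j=\omega_jZ_j/\omega_k$, $j\in J$. For $k\le j<l$ let
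\[
\eta_j=M_{j+1}-M_j,\qquad v_j=\E\big[|\eta_j|\1\{|\eta_j|>\beta\}\mid\cS_j\big],\qquad V=\sum_{j=k}^{l-1}v_j .
\]
Define $V'$ in the same way from the reversed martingale $\omega_lZ_j/\omega_j$, run from $l$ down to $k$. Set
\[
\cB_J=\{V>\beta\}\cup\{V'>\beta\}\cup\{\max_{j\in J}|Z_j|\le\sqrt\beta\}.
\]
By \eqref{eq:geom}, $\|\eta_j\|_2^2=(\omega_{j+1}^2-\omega_j^2)/\omega_k^2\le C/m$. Markov's inequality and \eqref{eq:hyper} give
\[
P(V>\beta)\le\beta^{-8}\sum_j\E\eta_j^8\le C\beta^{-8}m^{-3}=Cm^{-2.84}.
\]
The same bound holds for $V'$. Together with Lemma~\ref{lem:small}, this bounds $P(\cB_J)$.

Now condition on $\cS_k$ and suppose that $Z_k>0$. Since $\E[\max(\eta_j,-\beta)\mid\cS_j]\le v_j$, the process
\[
L_j=Z_k+2\beta+\sum_{i=k}^{j-1}\{\max(\eta_i,-\beta)-v_i\}
\]
is a supermartingale. Stop it at the first $j$ such that $j=l$, or $M_j\le0$, or $v_k+\dots+v_j>\beta$. At every $j>k$ up to and including the stopping time,
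\[
L_j\ge M_{j-1}+\max(\eta_{j-1},-\beta)+\beta\ge\max(M_j,M_{j-1})>0 .
\]
On $\cE_J$ the stopping time equals $l$. There we have $L_l\ge M_l=Z_l/\rho$ and $\max_jL_j\ge\max_jZ_j>\sqrt\beta$. Put $\phi=Z_k^++2\beta$. Optional stopping and the maximal inequality for nonnegative supermartingales give
\[
\E[Z_l\1_{\cE_J}\mid\cS_k]\le\rho\phi,\qquad P(\cE_J\mid\cS_k)\le\phi/\sqrt\beta .
\]
Both bounds are trivial if $Z_k\le0$. The backward argument gives $\E[Z_k\1_{\cE_J}\mid\cS_l]\le\rho(Z_l^++2\beta)$. With $\psi=Z_l^++48\beta$, it follows that
\[
\E[\psi\1_{\cE_J}\mid\cS_k]\le(\rho+48\sqrt\beta)\phi,\qquad
\E[\phi\1_{\cE_J}\mid\cS_l]\le\rho Z_l^++4\beta\le\rho\psi .
\]
Now apply Lemma~\ref{lem:schur}.
\end{proof}

\noindent\textbf{The upper bound.} Write $E=E_n(k_1,k_2)$ and $\rho=\rho_n(k_1,k_2)\le1/2$. We prove that, for every $W=W(\cS_{k_2})\ge0$,
\begin{equation}\label{eq:weighted}
\E[W\1_E]\le(1+Cm_0^{-1/100})\,\rho\,\|W\|_7 .
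\end{equation}
The case $W=1$ is the upper bound of the theorem.

Starting from $k_1$, cut the window each time $\omega_j$ has at least doubled since the previous cut. Merge the remainder with the last piece. By \eqref{eq:omega}, the pieces are blocks, and consecutive blocks share an endpoint. Left blocks precede right blocks. All sizes are at least $m_0$, and each range $[2^i,2^{i+1})$ contains the sizes of at most $C$ blocks. Hence the sum of $m^{-1/100}$ over all blocks is at most $Cm_0^{-1/100}$. By Lemma~\ref{lem:block} and the Markov property, any two cut points $k\le l$ satisfy
\begin{equation}\label{eq:chain}
\E\Big[|f(\cS_k)g(\cS_l)|\prod_{J\subset[k,l]}\1_{\cE_J}\Big]\le(1+Cm_0^{-1/100})\,\rho_n(k,l)\,\|f\|_2\|g\|_2 .
\end{equation}

Call $J$ bad if $\cB_J$ occurs. Decompose $E$ according to the last bad left block $J$, of size $m$, and the first bad right block $J'$, of size $m'$. Let $k$ be the right end of $J$ and $l$ the left end of $J'$. No block between $k$ and $l$ is bad. By the Markov property, the contribution to $\E[W\1_E]$ is at most the left side of \eqref{eq:chain} with
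\[
f=P(\cB_J\mid\cS_k),\qquad g=\E[W\1_{\cB_{J'}}\mid\cS_l].
\]
If no left block is bad, take $k=k_1$ and $f=1$. If no right block is bad, take $l=k_2$ and $g=W$.

We have $\rho_n(k,l)=\rho\,(\omega_k/\omega_{k_1})(\omega_{k_2}/\omega_l)$. When $J$ or $J'$ exists, \eqref{eq:omega} and H\"older's inequality give, respectively,
\[
\frac{\omega_k}{\omega_{k_1}}\|f\|_2\le Cm\,P(\cB_J)^{1/2}\le Cm^{-0.42},\qquad
\frac{\omega_{k_2}}{\omega_l}\|g\|_2\le Cm'\|W\|_7P(\cB_{J'})^{5/14}\le C\|W\|_7\,m'^{-0.01}.
\]
The last step uses $2.84\cdot5/14>1.01$. The terms in which $J$ or $J'$ exists therefore sum to at most $Cm_0^{-1/100}\rho\|W\|_7$. The remaining term is at most $(1+Cm_0^{-1/100})\rho\|W\|_2$. This proves \eqref{eq:weighted}.

\medskip
\noindent\textbf{The lower bound.} On $\{Z_{k_1}>0\}$, stop the martingale $\omega_jZ_j$ at $k_2$ or when it first becomes nonpositive. This gives $\E[Z_{k_2}\1_E]\ge\rho\,\E Z_{k_1}^+$. Since $Z_{k_1}$ is centered with unit variance, \eqref{eq:hyper} implies $\E Z_{k_1}^+=\frac12\E|Z_{k_1}|\ge c$. Apply H\"older's inequality, and then \eqref{eq:weighted} with $W=|Z_{k_2}|^{8/7}$, for which $\|W\|_7\le C$:
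\[
c\rho\le\E\big[|Z_{k_2}|^{8/7}\1_E\big]^{7/8}P(E)^{1/8}\le(C\rho)^{7/8}P(E)^{1/8}.
\]
Hence $P(E)\ge c\rho$. The last assertion of the theorem follows from $\rho_n(2,n-2)=2/\{(n-2)(n-3)\}$. \qed

\section{Proofs for the limit process}\label{s:limit}

The process $e^sF_\lambda(s)$, $s\ge0$, is a sum of independent continuous martingales. By Doob's inequality the sum converges in $L^2$, uniformly on compact intervals. It is thus a continuous square integrable martingale in the filtration of $U=(U_0,U_1,\dots)$. Its quadratic variation is strictly increasing, because this holds for each nonzero summand.

\begin{lemma}\label{lem:cont}
For each $L>0$, $P(\min_{[0,L]}F_\lambda=0)=0$, and the law of $F_\lambda$ on $C[0,L]$ is continuous in $\lambda\in\Lambda$. Consequently $\Pi_\lambda(\rho)$ is continuous in $\lambda$.
\end{lemma}

\begin{proof}
By the Dambis--Dubins--Schwarz theorem, $F_\lambda$ takes negative values immediately after its first zero. Also $P(F_\lambda(L)=0)=0$. This proves the first claim.

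Gaussian hypercontractivity gives $\E|F_\lambda(s)-F_\lambda(s')|^4\le C|s-s'|^2$, so the family of laws is tight. For every $\lambda$ we have $\sum_{j>J}\lambda_j^3\le J^{-1/2}$. By the Lindeberg replacement bound, replacing the terms with $j>J$ by Gaussian processes with the same covariance changes the mean of a smooth function of finitely many values by $O(J^{-1/2})$, uniformly in $\lambda$. After this replacement the mean is a continuous function of $\lambda_1,\dots,\lambda_J$. Hence the finite-dimensional laws are continuous in $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}

The process $e^sF_0(s)$ is a Brownian motion observed at time $e^{2s}$. L\'evy's arcsine law for its zeros gives the formula for $\Pi_0$. Parts 1 and 2 follow for $\lambda=0$, so assume $\lambda_1>0$. Let $\gamma$ be the law of $U(0)$, and write $F_\lambda(s)=F(U(s))$.

\medskip
\noindent\textbf{The killed semigroup.} Let $\cE_s=\{F_\lambda>0\text{ on }[0,s]\}$ and
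\[
P_sf(x)=\E[f(U(s))\1_{\cE_s}\mid U(0)=x].
\]
Since $U$ is a reversible Markov process, $(P_s)$ is a semigroup of self-adjoint operators on $L^2(\gamma)$. Optional stopping and continuity of the paths give $P_sF^+=e^{-s}F^+$. Lemma~\ref{lem:schur} then shows that $e^sP_s$ is a contraction. With $\chi=\1\{F>0\}$,
\begin{equation}\label{eq:mono}
e^s\,\Pi_\lambda(e^{-s})=\langle\chi,e^sP_s\chi\rangle=\|e^{s/2}P_{s/2}\chi\|_2^2\le\gamma(F>0),
\end{equation}
and this quantity is nonincreasing in $s$. The operator $eP_1$ is a positive semidefinite contraction. By the spectral theorem, $(eP_1)^j\chi$ converges to the projection $f$ of $\chi$ on the fixed space of $eP_1$. The limit of \eqref{eq:mono} is $\|f\|_2^2$. The function $f$ vanishes outside $\{F>0\}$ and is even in $x_1$.

\medskip
\noindent\textbf{The function $f$ is a multiple of $F^+$.} Put $\varphi=f/F$ on $\{F>0\}$. Expanding the square gives
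\[
\E\big[\{\varphi(U(0))-\varphi(U(1))\}^2F_\lambda(0)F_\lambda(1)\1_{\cE_1}\big]=2e^{-1}\|f\|_2^2-2\langle f,P_1f\rangle=0 .
\]
Let $O=\{F>0,\ x_1>0\}$. Write $F_\lambda(s)=\lambda_1U_1(s)^2/\sqrt2+R(s)$, where $R$ is continuous and does not involve $U_1$. Condition on endpoints $U(0),U(1)\in O$ and on the paths of all $U_j$ with $j\ne1$. Then $U_1$ is an Ornstein--Uhlenbeck bridge, which has full support among continuous paths with the given endpoints. Those paths that lie strictly above $(\sqrt2R^-/\lambda_1)^{1/2}$ form a nonempty open set. So $\cE_1$ has positive conditional probability, and $\varphi(U(0))=\varphi(U(1))$ almost surely on $\{U(0),U(1)\in O\}$.

By reverse hypercontractivity [Borell (1982)], $P(U(0)\in A,U(1)\in B)>0$ whenever $\gamma(A)\gamma(B)>0$. Hence $\varphi$ is constant on $O$, and by evenness it is constant on $\{F>0\}$. Thus $f$ is the projection of $\chi$ on $F^+$, and the limit of \eqref{eq:mono} is
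\[
C_\lambda=(\E F^+)^2/\E(F^+)^2 .
\]

\medskip
\noindent\textbf{Upper bounds.} Suppose first that $F$ has finitely many terms. It is then a convex function of a Gaussian vector. Ehrhard's (1983) inequality for convex sets shows that $y\mapsto\Phi^{-1}\{\gamma(F\le y)\}$ is concave. Hence $F$ has the law of $T(N)$, where $T$ is convex and nondecreasing. As observed by Kwapie\'n (1994), Jensen's inequality gives $T(0)\le\E F=0$, so that $\gamma(F>0)\le1/2$.

Since $T^+$ is convex and $T^+(0)=0$, the ratio $T^+(z)/z$ is nondecreasing on $z>0$. Apply Chebyshev's association inequality to this ratio and to $z$, under the measure $z^+d\Phi(z)$. With the Cauchy--Schwarz inequality, this gives
\[
\tfrac12\E F^+=\E F^+\,\E(N^+)^2\le\E[N^+T^+(N)]\,\E N^+\le\big\{\tfrac12\E(F^+)^2\big\}^{1/2}(2\pi)^{-1/2}.
\]
Thus $C_\lambda\le1/\pi$. Both inequalities pass to $L^2$ limits, so they hold for every $\lambda$. This proves part 2. By \eqref{eq:mono}, it also proves the upper bound in part 1.

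\medskip
\noindent\textbf{Lower bound.} We have
\[
|\E e^{itF}|=e^{-\lambda_0^2t^2/2}\prod_{j\ge1}(1+2\lambda_j^2t^2)^{-1/4}\le(1+2t^2)^{-1/4}.
\]
Integration by parts yields
\[
2\E F^+=\E|F|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\E e^{itF}}{t^2}\,dt
\ge\frac2\pi\int_0^\infty\frac{dt}{(1+2t^2)^{5/4}}\ge\frac2\pi\int_0^\infty\frac{dt}{(1+2t^2)^{3/2}}=\frac{\sqrt2}\pi .
\]
Since $\E(F^+)^2\le1$, we obtain $\Pi_\lambda(\rho)/\rho\ge C_\lambda\ge1/(2\pi^2)>1/20$.

\medskip
\noindent\textbf{Uniformity.} Fix $\varepsilon>0$. By Lemma~\ref{lem:cont}, the sets $\{\lambda:\Pi_\lambda(\rho)/\rho\ge1/\pi+\varepsilon\}$ are compact. By part 2 they decrease to the empty set as $\rho\downarrow0$, so they are empty for small $\rho$. Since $\Pi_0(\rho)\ge\rho/\pi$, part 3 follows. \qed

\section{Proofs of the results on size and power}\label{s:asym}

Assumption~\ref{ass:iid} with $q>2$ is the case $c_0=I_p$, $c_u=0$ for $u\ge1$, and $\tau=0$ of Assumption~\ref{ass:ts}. We work under the latter. We may assume that $q\le3$ and $\|\Gamma\|_F=1$. Since $D_k^\tau$ is translation invariant, we also take $\mu=0$.

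Write $D_k^\tau=n^2\sum_{s,t}a_{st}^kY_s^TY_t$ with $a^k$ symmetric. Call $\{s\le k\}$ the left side and $\{s>k+\tau\}$ the right side. For $s$ on either side, let $d_s$ count the indices on the same side at distance more than $\tau$ from $s$. Let $d_L$ and $d_R$ be the sums of $d_s$ over the two sides. For $|s-t|>\tau$,
\[
n^2a^k_{st}=\begin{cases}d_R&\text{if $s$ and $t$ are on the left side,}\\ d_L&\text{if $s$ and $t$ are on the right side,}\\ -d_sd_t&\text{if they are on opposite sides.}\end{cases}
\]
All other coefficients, including those with an index outside $\{1,\dots,n\}$, are zero. Thus $|a_{st}^k|\le1$, and $t\mapsto a^k_{st}$ has total variation at most $C$. With $e_k(s)=\1\{s\le k\}-k/n$ for $1\le s\le n$, and $e_k(s)=0$ otherwise,
\begin{equation}\label{eq:coef}
\sum_{s,t}(a_{st}^k-a_{st}^l)^2\le Cn|k-l|,\qquad \max_k\sum_{s,t}\{a^k_{st}-e_k(s)e_k(t)\}^2=o(n^2).
\end{equation}
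For the first bound, at most $2|k-l|$ indices enter or leave a side, and all coefficients not involving them change by at most $C|k-l|/n$. For the second, the difference is $O((\tau+1)/n)$ outside a set of $O(n(\tau+1))$ pairs.

The next result is proved by a standard Lindeberg replacement; see Huang, Liu, Duncan and Gandy (2023) for a related approximation of a single U-statistic. For a fixed law of independent data the limit appears in Biau, Bleakley and Mason (2016). The case $\lambda=0$ is the process of WZVS, whose Ornstein--Uhlenbeck form is noted by Wang, Zhou, Liu and Feng (2026).

\begin{proposition}\label{prop:weak}
Let $\cH_0$ and Assumption~\ref{ass:ts} hold, and suppose that $\lambda(\Gamma)\to\lambda$. Then, in $\ell^\infty[r_1,r_2]$,
\[
n^{-3}D^\tau_{\lfloor nr\rfloor}\rightsquigarrow\sqrt2\,r(1-r)\,F_\lambda\Big(\log\frac r{1-r}\Big).
\]
\end{proposition}

\begin{proof}
Define
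\[
R_{uv}(k)=\frac1n\sum_{s\ne t}a^k_{s+u,t+v}\,\xi_{u,s}^T\xi_{v,t},\qquad
R^0_{uv}(k)=\frac1n\sum_{s\ne t}e_k(s)e_k(t)\,\xi_{u,s}^T\xi_{v,t}.
\]
The difference $n^{-3}D_k^\tau-\sum_{u,v}R_{uv}(k)$ consists of the terms with $s=t$. These occur only when $|u-v|>\tau$, so by B.2 the difference is $o_P(1)$ uniformly in $k$.

By Lemma~\ref{lem:mom}, B.1 and \eqref{eq:coef},
\[
\|R_{uv}(k)\|_q\le Cw_uw_v,\qquad \|R_{uv}(k)-R_{uv}(l)\|_q\le Cw_uw_v(|k-l|/n)^{1/2}.
\]
The same bounds hold for $R^0_{uv}$. Since $q/2>1$, Theorem 10.2 of Billingsley (1999) shows that the oscillation over $\varepsilon n$ consecutive indices exceeds $x$ with probability at most $C(w_uw_v/x)^q\varepsilon^{q/2}$. Both processes are therefore asymptotically equicontinuous, and their suprema have means at most $Cw_uw_v$.

For fixed $u,v,r$, Lemma~\ref{lem:mom} and \eqref{eq:coef} give $(R_{uv}-R_{uv}^0)(\lfloor nr\rfloor)\to0$ in $L^2$. Here we use that a fixed shift changes only $O(n)$ of the products $e_k(s)e_k(t)$. Equicontinuity and summability of $(w_u)$ now give, uniformly on the window,
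\[
n^{-3}D_k^\tau=\frac1n\sum_{s\ne t}e_k(s)e_k(t)\,\xi_s^T\xi_t+o_P(1),\qquad \xi_t=\sum_u\xi_{u,t}.
\]
The $\xi_t$ are i.i.d.\ with covariance $\Gamma$, and $\|\xi_1^T\xi_2\|_q\le C$. The leading term is asymptotically equicontinuous, so it remains to identify its finite-dimensional limits.

Let $\zeta_t$ be i.i.d.\ $N(0,\Gamma)$ and independent of the data. Then $\|\zeta_1^T\zeta_2\|_q\le C$. By conditioning and Jensen's inequality,
\[
\|\xi_1^T\zeta_2\|_q\le C\|(\xi_1^T\Gamma\xi_1)^{1/2}\|_q\le C\|\xi_1^T\xi_2\|_q\le C .
\]
In a fixed linear combination of values of the leading term, replace the $\xi_t$ by the $\zeta_t$ one at a time. The combination is affine in the vector being replaced. By Burkholder's inequality its linear part has $L^q$ norm $O(n^{-1/2})$, before and after the replacement. The first two conditional moments of this part do not change. By Taylor's formula, the mean of a test function with three bounded derivatives changes by $O(n^{-q/2})$ at each step. The total change tends to zero.

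For the Gaussian vectors, diagonalizing $\Gamma$ gives, with independent Brownian bridges $B_j$,
\[
\frac1n\sum_{s\ne t}e_k(s)e_k(t)\zeta_s^T\zeta_t=\sum_j\lambda_j(\Gamma)B_j(k/n)^2-\frac1n\sum_se_k(s)^2\|\zeta_s\|^2 .
\]
The last term has mean $(k/n)(1-k/n)\operatorname{tr}\Gamma$ and variance at most $2/n$. The process $B_j(r)/\sqrt{r(1-r)}$ has the law of $U_j(\log\{r/(1-r)\})$. Lemma~\ref{lem:cont} completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:size} and~\ref{th:ts}}

Every subsequence has a further subsequence along which $\lambda(\Gamma)$ converges to some $\lambda\in\Lambda$. Along it, Proposition~\ref{prop:weak} and Lemma~\ref{lem:cont} show that the null rejection probability and $\Pi_{\lambda(\Gamma)}(\rho)$ both tend to $\Pi_\lambda(\rho)$. This proves the statements under $\cH_0$.

Under \eqref{eq:alt}, let $D_k^X$ be the statistic computed from the $X_t$. We claim that, uniformly on the window,
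\begin{equation}\label{eq:exp}
n^{-3}D_k^\tau=n^{-3}D_k^X+n\|\Delta_n(k/n)\|^2+o(n\bar\delta^2)+O_P(\sqrt n\,\bar\delta\,s_n),\qquad s_n=\sum_u\|\operatorname{cov}(\xi_{u,1})\|_{op}^{1/2}.
\end{equation}
The deterministic terms follow from \eqref{eq:coef} and $\sum_se_k(s)\mu_s=-n\Delta_n(k/n)+O(\bar\delta)$. The cross term is
\[
2\sum_{i=1}^\nu\sum_t\Big(\frac1n\sum_{s>nb_i}a_{st}^k\Big)\delta_i^TX_t .
\]
Its weights are bounded and have bounded total variation in $t$. Summation by parts bounds it by $C\sum_i\max_j|\sum_{t\le j}\delta_i^TX_t|$. Doob's inequality, applied to each lag $u$, shows that this has $L^2$ norm at most $C\sqrt n\,\bar\delta s_n$. This proves \eqref{eq:exp}.

By B.1, $\|\operatorname{cov}(\xi_{u,1})\|_F=\|\xi_{u,1}^T\xi_{u,2}\|_2\le w_u^2$, so $s_n\le C$. By Proposition~\ref{prop:weak} and compactness of $\Lambda$, $n^{-3}D_k^X=O_P(1)$ uniformly on the window. The weights $r\wedge b_i-rb_i$ are bounded below on $[r_1,r_2]$. If the jumps do not cancel, then $\|\Delta_n(r)\|\ge c\bar\delta$ there. If also $n\bar\delta^2\to\infty$, then \eqref{eq:exp} gives
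\begin{equation}\label{eq:large}
P\big(D_k^\tau\ge cn^4\bar\delta^2\text{ for all $k$ in the window}\big)\to1 .
\end{equation}
This proves consistency. \qed

\subsection{Proof of Theorem~\ref{th:power}}

Part 1 is \eqref{eq:large} with $\tau=0$.

For part 2, pass to a subsequence on which $\bar\delta=\|\delta_i\|$ for a fixed $i$. Choose $j$ so that $b_i\in(u_j,v_j)$ and $[u_j,v_j]$ contains no other change. It suffices to show that the $j$th window is firmly positive with probability tending to one. After relabeling, the subsample is a sample of size $n$ with a single change, and its window lies within a fixed window. By \eqref{eq:large}, $H(A_k)\ge cn^2\bar\delta^2$ on that window with probability tending to one. By \eqref{eq:h}, for all $k$ and $s$,
\[
|H(A_k\triangle\{s\})-H(A_k)|=2\Big|\sum_{t\le k,\,t\ne s}h_{st}\Big|\le CR,\qquad R=\max_{s,k\le n}\Big|\sum_{t\le k,\,t\ne s}Y_s^TY_t\Big| .
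\]
For each $s$, the inequalities of Doob and Burkholder bound the $L^q$ norm of $\max_k|\sum_{t\le k,t\ne s}X_s^TX_t|$ by $C\sqrt n$. Both $\max_s|\delta_i^TX_s|$ and $\max_k|\sum_{t\le k}\delta_i^TX_t|$ are $O_P(\sqrt n\,\bar\delta)$. Since $q>2$ and $n\bar\delta^2\to\infty$,
\[
R=O_P\big(n^{1/2+1/q}+n^{3/2}\bar\delta+n\bar\delta^2\big)=o_P(n^2\bar\delta^2).
\]
This proves part 2.

For part 3, we have $s_n=\|\Sigma\|_{op}^{1/2}\to0$, so both remainders in \eqref{eq:exp} are $o_P(1)$. The functions $n\|\Delta_n\|^2$ are uniformly bounded and uniformly Lipschitz, so they converge uniformly along subsequences. For any $s_0$ we can write $F_0(s)=F_0(s_0)e^{-|s-s_0|}+F'(s)$, with $F'$ independent of $F_0(s_0)$. On a compact interval, the minimum of $F_0$ plus a continuous drift is thus strictly increasing in $F_0(s_0)$, and it has no atom. The first formula now follows from Proposition~\ref{prop:weak}.

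For one change at $1/2$, the limiting drift is $\theta e^{-|s|}$ in the time scale $s=\log\{r/(1-r)\}$. The window is $|s|\le\frac12\log(1/\rho)$. The value $z$ of the shifted process at $s=0$ is distributed as $N+\theta$. Given $z$, the two halves are independent copies of $F_0$ started at $z$. By the reflection principle, each half stays positive with probability $2\Phi\{z^+/\sqrt{\rho^{-1}-1}\}-1$. This gives \eqref{eq:power}. \qed

\end{document}
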